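# Learning Prices without Shuffling the Buyers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online resource allocation with $n$ buyers and $m$ resources, each with budget at least $B$. The seller knows the optimal welfare up to a $\mathrm{poly}(m)$ factor and learns everything else by posting item prices and watching purchases. Faw, Singla, and Wang showed that one such query per buyer yields a $(1-\epsilon)$-approximation when $B=\Omega(\epsilon^{-2}\log(m/\epsilon))$. Their algorithm queries the buyers in a random order. We ask what happens when the seller cannot reorder them, and instead meets them in the same adversarial order on each of several preview days.

We show that the number of days needed for a $(1-\epsilon)$-approximation is
$$\Theta\left(\frac{\log m}{\epsilon}\cdot\min\left\{\frac1\epsilon,\ \sqrt{\log\frac nB}\right\}\right).$$
This holds for large $m$, small $\epsilon\ge m^{-1/20}$, $2\le n/B\le \mathrm{poly}(m)$, and budgets between $\Omega(\epsilon^{-2}\log m)$ and $\exp(m^{1/10})$. The algorithm still needs only one query per buyer in expectation, spread over the days. For $\epsilon\ll1/\sqrt{\log(n/B)}$ it beats the $\epsilon^{-2}\log m$ phases of cyclic multiplicative weights. When $n\ge B\log m$, a single unshuffled day guarantees only a $\Theta(1/\log m)$ fraction of the optimum. We prove corresponding bounds for generalized load balancing with a known target makespan.

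## 1 Introduction

In Online Resource Allocation, $n$ buyers arrive one at a time. Each has a menu of decisions, and each decision has a value and consumes some of $m$ limited resources. The seller must serve each buyer on arrival and wants to maximize the total value. If arrivals are in random order and budgets are $\Omega(\epsilon^{-2}\log m)$, a $(1-\epsilon)$-approximation is possible [KRTV18]. If the order is adversarial and the buyers have different distributions, the seller needs advance information.

Often this information comes only from *pricing queries*: the seller posts item prices and sees what a buyer takes. Two approaches to this setting are known.

**(i) Shuffling the preview.** Faw, Singla, and Wang [FSW26] permute a sample of the buyers at random, run a random-order algorithm on it, and reuse the states of that algorithm online. With the exponential prices of [GSW25] and a rough estimate of the optimum, this needs one pricing query per sampled buyer. If a $p$-fraction of the buyers is sampled, budgets of order $p^{-1}\epsilon^{-2}\log(m/\epsilon)$ suffice.

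**(ii) One price vector per round.** Teng and Wang [TW26] show the same prices to all buyers and update the prices between rounds. No reordering is needed. However, their analysis needs about $n/(\epsilon^2B)$ rounds up to logarithms, where $B$ is the smallest budget.

Shuffling is free when the sample is a stored list of valuations. A pricing query, however, has to be put to a buyer who is present. A seller who experiments on Monday in order to sell on Tuesday meets Monday's morning customers before its evening customers. She can adapt her prices during the day, but she cannot change the order. This raises the question we study:

> *How many days of pricing queries does a seller need if she cannot reorder the buyers?*

### 1.1 Main Results

In the $(R,p)$-*Ordered Preview* model (Definition 2.1), the seller passes through the buyers $R$ times in their fixed order. On each pass, each buyer is present with probability $p$.

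**Theorem 1.1 (Near-optimal welfare).** There are constants $c,C>0$ for which the following holds. Let $m$ be sufficiently large, and suppose
$$m^{-1/20}\le\epsilon\le c,\qquad 2\le n/B\le \mathrm{poly}(m),\qquad C\epsilon^{-2}\log m\le B\le \exp(m^{1/10}),$$
with $B$ an integer. Suppose the seller knows the optimum up to a $\mathrm{poly}(m)$ factor. With $p=1$, the number of preview days necessary and sufficient for a $(1-\epsilon)$-approximation is
$$R=\Theta\left(\epsilon^{-1}\log m\cdot\min\left\{\epsilon^{-1},\sqrt{\log(n/B)}\right\}\right).$$
The upper bound also holds with $p=1/R$. Constants may depend on the degrees of the polynomials.

The unshuffled seller therefore works with the same order of budget and the same expected number of queries as the seller of [FSW26]. Only the number of days increases. It is $\Theta(\epsilon^{-1}\log m)$ when $n=2B$, and $\Theta(\min\{\epsilon^{-2}\log m,\ \epsilon^{-1}\log^{3/2}m\})$ when $n/B=m^{\Theta(1)}$.

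Our second result concerns short previews.

**Theorem 1.2 (Few days).** Let $m$ be sufficiently large, let $B$ be an integer with $C\log m\le B\le\exp(m^{1/10})$, and let $n\ge B\log m$. Suppose the seller knows the optimum up to a $\mathrm{poly}(m)$ factor. With $p=1$ and $1\le R\le\log m$, the best fraction of the optimum that she can guarantee is $\Theta(R/\log m)$.

In particular, forbidding the shuffle in a one-day preview lowers the guarantee from $1-\epsilon$ to $O(1/\log m)$. Exponential prices already achieve logarithmic ratios without samples, given the scale of the values [AAP93].

Both theorems follow from Theorem 4.1 and Theorem 6.1. The upper bound, Theorem 4.1, has no polynomial restrictions on $n$ or $1/\epsilon$. The lower bound, Theorem 6.1, holds for deterministic buyers and a known optimum, even if the seller sees entire menus and dictates decisions on the online day. Theorems 5.1 and 6.1 give the corresponding bounds for load balancing with a known target.

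**Scope.** Our hard instances use large bundles and very large menus. Our bounds need not match when $n/B$ is superpolynomial in $m$. The learned prices depend on a buyer's position, so unlike those of [TW26] they are not anonymous. We count days and queries and do not analyze running time; each price is obtained from at most one concave maximization in $n$ variables.

### 1.2 Our Techniques

**Pricing against an unknown plan.** The optimal solution spends each resource according to some *plan* $x$, where $x_t$ is its expected consumption at position $t$. If the plan were known, the seller could price the resource exponentially in the amount by which sales are ahead of plan, as in [GSW25]. Shuffling makes the plan uniform in expectation. Without shuffling, the seller knows only that the plan uses at most one budget per day. Comparing sales with the plan only at the end of each day leads to $\epsilon^{-2}\log m$ days.

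We instead keep one exponential potential for every plan and multiply it by the fourth root of a shifted entropy of that plan. The square of this product is concave in the plan, even when the potential grows by a constant factor per $B\sqrt{\log(2n/B)}$ units of excess sales. Concavity lets one price control all the potentials at once. Each resource runs this rule on its own sales.

**Replaying the preview.** Online, each buyer sees the prices posted at her position on a random preview day. Replay and its martingale analysis follow [TW26, FSW26]. As in those works, values are unbounded, so a rare preview that leads to overselling might carry much of the expected value. Our pricing rule leaves an exponential surplus on exactly those previews, and this surplus covers their value.

**Hard instances from martingales.** For the lower bound, the buyers form $T$ consecutive blocks, and each resource has a hidden label naming the block that should use it. We conceal each block's correct bundle among many posterior samples of it. Over one day, the demand for a resource is then the sum of the posterior probabilities of its labels, each taken when that block is visited.

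This sum can exceed one. We reveal the label by binary search, one bit per day, just as the seller reaches the midpoint of the remaining interval. A search lasts $\log_2T$ days and, with constant probability, creates excess demand of order $\sqrt{\log T}$. Among $m$ resources, many see this happen $\Omega(\log m)$ times in a row. This explains the product $\log m\sqrt{\log T}$.

### 1.3 Further Related Work

**Cyclic multiplicative weights.** Garg and Könemann [GK07] and Müller, Radke, and Vygen [MRV11] solve concurrent flow and resource sharing by cycling through best-response oracles for $O(\epsilon^{-2}\log m)$ phases, once the scale of the optimum is known. The simple case of our Lemma 3.1 is an adaptation of their method. Klein and Young [KY15] prove lower bounds on the number of oracle calls. Our lower bound is on passes, each of which may contain $\exp(m^{\Omega(1)})$ adaptive calls. A $1/\epsilon$ dependence is known in other access models, including passes for streaming matching [Ass24] and communication rounds for nonsmooth convex optimization with additive error [AS15, LLZ20].

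**Posteriors and potentials.** Kesselheim, Molinaro, Patton, and Singla [KMPS26] analyze one-pass online algorithms through the diagonal of the posterior martingale of the optimum. The sum in our lower bound is a cyclic version of that diagonal. Our potential is in the spirit of the Burkholder method [FRS18] and of betting formulations of online learning [OP16]. The restarts in our hard instance are inspired by Dubins' upcrossing inequality [Dub62]. The simulation argument follows the pattern of lower bounds for parallel optimization [Nem94].

## 2 Model and Preliminaries

Logarithms are natural unless a base is shown. Resource $j\in[m]$ has budget $B_j\in[1,n]$, and $B=\min_jB_j$. The request of buyer $t\in[n]$ is drawn independently from an unknown distribution $\mathcal D_t$. It consists of a finite set of decisions $\theta$, each with value $v_t(\theta)\ge0$ and consumption $\mathbf a_t(\theta)\in[0,1]^m$. A null decision with zero value and zero consumption is always available.

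Facing prices $\boldsymbol\lambda\ge\mathbf 0$, the buyer maximizes $v_t(\theta)-\langle\boldsymbol\lambda,\mathbf a_t(\theta)\rangle$. Her tie-breaking rule is arbitrary, but it is part of her request and depends only on the prices.

A *fluid solution* gives, for each $t$, a randomized map from requests to decisions. Its expected consumption vectors $\mathbf x_t\in[0,1]^m$ must satisfy $\sum_tx_{t,j}\le B_j$ for all $j$. Our benchmark $\mathsf{Opt}$ is the supremum of the expected values of fluid solutions, assumed positive and finite. It is at least the expected hindsight optimum. The seller is given an estimate $\widehat{\mathsf{Opt}}\in[\mathsf{Opt}/\beta,\mathsf{Opt}]$ and the factor $\beta\ge1$. The pricing algorithm of [FSW26] also requires an estimate of the optimum.

**Definition 2.1 ($(R,p)$-Ordered Preview).** On each of $R$ preview days, the seller visits positions $t=1,\dots,n$ in this order. At each visit she posts a price vector, which may depend on everything seen so far. Independently, with known probability $p$, a fresh request from $\mathcal D_t$ responds and she observes its consumption vector. Otherwise she observes $\mathbf 0$. Preview purchases use no budget. Then, on the online day, fresh requests from $\mathcal D_1,\dots,\mathcal D_n$ arrive in order and must be served within the budgets.

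We write $\mathsf{Alg}$ for the welfare on the online day. In Sections 3–5 we take $R\ge1$, number the preview visits $s=1,\dots,Rn$, and let $t(s)$ be the position of visit $s$. In those sections we also fix
$$\epsilon\in(0,1/10],\qquad \alpha=1+4\epsilon,\qquad h=\log(2n/B),\qquad \sigma=\min\{1/\epsilon,\ 4\sqrt h\}.$$

We use the standard Chernoff bounds. Let $X$ be a sum of independent $[0,1]$ variables and let $g\in(0,1]$. If $\mu\ge\mathbb E X$, then $\Pr[X\ge(1+g)\mu]\le e^{-g^2\mu/3}$. If $0\le\mu\le\mathbb EX$, then $\Pr[X\le(1-g)\mu]\le e^{-g^2\mu/3}$.

## 3 Learning Prices in a Fixed Order

Our main tool is a deterministic statement about one resource. It compares the revenue from the observed sales with the cost of following any fixed plan every day.

**Lemma 3.1 (Pricing rule).** Let $b\in[B,n]$, $\nu\in(0,1]$, and $0<\eta\le\epsilon$, with $\eta\nu b\le1/\sigma$. There is a rule that chooses $\lambda_s\ge0$ as a bounded function of $a_1,\dots,a_{s-1}$ and has the following property. For all $a_1,\dots,a_{Rn}\in[0,1]$ and all $x\in[0,1]^n$ with $\sum_tx_t\le b$,
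$$\sum_{s=1}^{Rn}\lambda_s\big(a_s-\nu x_{t(s)}\big)\ \ge\ \exp\Big(\eta\Big(\sum_{s=1}^{Rn}a_s-\alpha\nu Rb\Big)\Big)-2.\tag{1}$$

Our algorithm runs one copy of this rule for each resource. It has parameters $\phi\in(0,1]$, $\kappa>0$, and $K>0$, which must satisfy
$$K\le R/\sigma\qquad\text{and}\qquad K\le\epsilon\phi pRB.\tag{2}$$

> **Algorithm 1: Ordered pricing and replay**
>
> *Preview.* For each resource $j$, run the rule of Lemma 3.1 on its observed consumptions $a_{s,j}$, with $b=B_j$, $\nu=\phi p$, and $\eta=\eta_j:=K/(\phi pRB_j)$. Call its outputs $\lambda_{s,j}$. At visit $s$, post the price $\kappa pR\,\lambda_{s,j}$ for resource $j$.
>
> *Online day.* For each buyer $t$, independently choose a uniformly random preview day, and post the prices used at position $t$ on that day. Her response is her *tentative decision*. Once some resource has less than one unit left, stop selling.

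Condition (2) gives the hypotheses of Lemma 3.1. Conditioned on the preview history $\mathcal H$, the tentative decisions are independent. The algorithm is thus online-history independent in the sense of [FSW26].

Let $\bar v_s$ and $\bar{\mathbf a}_s$ be the expected value and consumption of a fresh request from $\mathcal D_{t(s)}$ at the prices of visit $s$. Both are determined by the history before that visit. Define
$$W=\frac1R\sum_s\bar v_s,\qquad \rho_j=\frac{1}{\phi RB_j}\sum_s\bar a_{s,j},\qquad \rho=\max_j\rho_j,\qquad Y=(1-\epsilon)\rho-\alpha.$$
Given $\mathcal H$, the tentative decisions have expected total value $W$, and their expected consumption of resource $j$ is $\phi\rho_jB_j$.

**Lemma 3.2 (Transfer).** Under (2),
$$\mathbb E[W]\ \ge\ \phi\,\mathsf{Opt}+\kappa\big(2\,\mathbb E[e^{KY/2}]-3m\big).$$
For $\phi=1$, this also holds without null decisions, provided a fluid solution exists.

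### 3.1 Pricing Against an Unknown Plan: Proof of Lemma 3.1

Since prices are nonnegative, increasing $x$ only decreases the left side of (1). So we may assume that $x$ lies in the set of plans
$$\mathcal Q=\Big\{q\in[0,1]^n:\ \sum_tq_t=b\Big\}.$$
By the definition of $\sigma$, either $\eta\nu b\le\epsilon$ or $\eta\nu b\le1/(4\sqrt h)$.

**The case $\eta\nu b\le\epsilon$.** Maintain a number $V$, initially $1$. At visit $s$, set $\lambda_s=(e^\eta-1)V$ and then multiply $V$ by $e^{\eta a_s}$. At the end of each day, multiply $V$ by $1-\zeta$, where
$$\zeta=(e^\eta-1)\nu b\le(1+\epsilon)\eta\nu b\le2\epsilon.$$
By convexity, $\lambda_sa_s$ is at least the increase in $V$ at visit $s$. Since $V$ is nondecreasing within a day, that day's sum of $\nu\lambda_sx_{t(s)}$ is at most the drop in $V$ at its end. Hence the left side of (1) is at least the net change in $V$, which is $e^{\eta\sum_sa_s}(1-\zeta)^R-1$. This proves (1), because
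$$-\log(1-\zeta)\le\frac{\zeta}{1-\zeta}\le\frac{1+\epsilon}{1-2\epsilon}\,\eta\nu b\le\alpha\eta\nu b.$$

**The case $\eta\nu b\le1/(4\sqrt h)$.** For $q\in\mathcal Q$ and $s\ge0$, define
$$G(q)=1+\frac1{hb}\sum_tq_t\log\frac1{q_t},\qquad V_s(q)=G(q)^{1/4}\exp\Big(\eta\sum_{i\le s}\big(a_i-\alpha\nu q_{t(i)}\big)\Big),$$
$$F_s(q)=V_s(q)+\nu\sum_{i\le s}\lambda_iq_{t(i)}.$$
We have $G\ge1$ because $q_t\le1$. Jensen's inequality gives $G\le1+\log(n/b)/h\le2$.

The rule is as follows. Before visit $s$, choose a maximizer $q^*$ of $F_{s-1}$ over $\mathcal Q$, and set
$$\lambda_s=\tfrac12\big(e^{2\eta}-1\big)\,V_{s-1}(q^*).$$
These prices are bounded, since $V_s\le2e^{\eta Rn}$. The analysis rests on two claims.

**Claim 3.3.** For every $s$, the function $V_s^2$ is concave on $\mathcal Q$.

**Claim 3.4.** For every $s\ge1$, we have $\max_{\mathcal Q}F_s\le\max_{\mathcal Q}F_{s-1}+\lambda_sa_s$.

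Since $\max F_0\le2$, Claim 3.4 gives $F_{Rn}(x)\le2+\sum_s\lambda_sa_s$. This implies (1), because $G(x)\ge1$ and $\sum_sx_{t(s)}=Rb$. It remains to prove the claims.

*Proof of Claim 3.3.* Write $V_s^2=e^\psi G^{1/2}$, where $\psi$ is affine in $q$. Differentiate along an open segment of $\mathcal Q$ with direction $d$. Then $\sum_td_t=0$, and $q_t>0$ whenever $d_t\ne0$.

Completed days contribute nothing to $\psi'$. The current day contributes a prefix sum of $d$, whose absolute value is at most $\|d\|_1/2$. Since $\alpha\le1.4$,
$$|\psi'|\le\eta\alpha\nu\|d\|_1\le\frac{0.35\,\|d\|_1}{b\sqrt h}.$$
By Cauchy–Schwarz,
$$G''=-\frac1{hb}\sum_{t:\,d_t\neq0}\frac{d_t^2}{q_t}\le-\frac{\|d\|_1^2}{hb^2}.$$
Using $\psi'G'\le\psi'^2G+G'^2/(4G)$ and $G\le2$, we obtain
$$\frac{(e^\psi G^{1/2})''}{e^\psi G^{-1/2}}=\psi'^2G+\psi'G'-\frac{G'^2}{4G}+\frac{G''}2\ \le\ 4\psi'^2+\frac{G''}2\ \le\ (0.49-0.5)\frac{\|d\|_1^2}{hb^2}\le0.$$
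Concavity on the closed segment follows by continuity. ∎

*Proof of Claim 3.4.* Fix $q\in\mathcal Q$. Put $v=V_{s-1}(q)$ and $v_*=V_{s-1}(q^*)$, and let $P=F_{s-1}-V_{s-1}$, which is linear. For $u\in(0,1]$, optimality of $q^*$ and Claim 3.3 give
$$P(q^*)+v_*\ \ge\ F_{s-1}\big((1-u)q^*+uq\big)\ \ge\ (1-u)P(q^*)+uP(q)+\sqrt{(1-u)v_*^2+uv^2}.$$
Subtracting the left side, dividing by $u$, and letting $u\to0$ yields
$$P(q)\le P(q^*)+\frac{v_*^2-v^2}{2v_*}.\tag{3}$$

Let $y=\nu q_{t(s)}\in[0,1]$ and $g=e^{\eta(a_s-\alpha y)}$, so that $F_s(q)=P(q)+\lambda_sy+vg$. By (3) and the inequality $vg-v^2/(2v_*)\le v_*g^2/2$,
$$F_s(q)\le F_{s-1}(q^*)+\frac{v_*}2(g^2-1)+\lambda_sy.\tag{4}$$

Put $k=e^{2\eta}-1$. Since $\alpha^2\le2$ and $\eta\le\epsilon$,
$$e^{2\eta}+e^{-2\alpha\eta}\le(1+2\eta+4\eta^2)+(1-2\alpha\eta+2\alpha^2\eta^2)\le2-8\epsilon\eta+8\eta^2\le2.$$
Thus $e^{-2\alpha\eta}\le1-k$. Convexity of the exponential now gives
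$$g^2\le(1+ka_s)(1-ky)\le1+k(a_s-y).$$
Since $\lambda_s=kv_*/2$, the right side of (4) is at most $F_{s-1}(q^*)+\lambda_sa_s$. ∎

### 3.2 From Preview Sales to Online Demand: Proof of Lemma 3.2

Fix a fluid solution with expected values $w_t$ and consumptions $\mathbf x_t$. A buyer could follow this solution with probability $\phi$ and take the null decision otherwise. Her best response is at least as good for her, so
$$\bar v_s-\phi w_{t(s)}\ \ge\ \kappa pR\sum_j\lambda_{s,j}\big(\bar a_{s,j}-\phi x_{t(s),j}\big).$$
The conditional mean of $a_{s,j}$, given the history before visit $s$, is $p\bar a_{s,j}$. Sum over $s$, divide by $R$, take expectations, and apply (1). With $A_j=\sum_sa_{s,j}$, this gives
$$\mathbb E[W]-\phi\sum_tw_t\ \ge\ \kappa\sum_j\mathbb E\sum_s\lambda_{s,j}\big(a_{s,j}-\nu x_{t(s),j}\big)\ \ge\ \kappa\sum_j\big(\mathbb E[e^{\eta_jA_j-\alpha K}]-2\big).\tag{5}$$

We next replace $A_j$ by the sum of its conditional means. For $a\in[0,1]$, we have $e^{-\eta_ja}\le1-(1-\epsilon)\eta_ja$. Hence the conditional mean of $e^{-\eta_ja_{s,j}}$ is at most $\exp(-(1-\epsilon)\eta_jp\bar a_{s,j})$. Iterating over $s$ and using $\eta_jp\sum_s\bar a_{s,j}=K\rho_j$, we get
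$$\mathbb E\big[e^{(1-\epsilon)K\rho_j-\eta_jA_j}\big]\le1.$$
By the AM–GM inequality,
$$2e^{K((1-\epsilon)\rho_j-\alpha)/2}\le e^{(1-\epsilon)K\rho_j-\eta_jA_j}+e^{\eta_jA_j-\alpha K}.$$
Summing over $j$ and taking expectations gives
$$2\,\mathbb E[e^{KY/2}]\le m+\sum_j\mathbb E[e^{\eta_jA_j-\alpha K}].$$
Substitute this into (5) and take the supremum over fluid solutions. ∎

## 4 Applications to Resource Allocation

**Theorem 4.1.** Let $L=\log(m\beta/\epsilon)$, and suppose $\min\{1,pR\}\cdot B\ge15L/\epsilon^2$. In the $(R,p)$-Ordered Preview model, Algorithm 1 with suitable parameters achieves
$$\mathbb E[\mathsf{Alg}]\ \ge\ \frac{1-6\epsilon}{1+5\epsilon+8\sigma L/R}\cdot\mathsf{Opt}.$$

For $R\ge8\sigma L/\epsilon$, the ratio is at least $1-12\epsilon$. Rescaling $\epsilon$ gives the upper bound in Theorem 1.1 for every $p\ge1/R$. Taking $\epsilon=1/10$ gives the guarantee in Theorem 1.2.

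*Proof.* Choose
$$\xi=\epsilon+\frac{8\sigma L}R,\qquad K=\frac{8L}\xi,\qquad \phi=\frac{(1-\epsilon)^2}{\alpha+\xi},\qquad \kappa=\frac{\epsilon\phi\,\widehat{\mathsf{Opt}}}m.$$
Then $K\le R/\sigma$. Also,
$$\frac K\phi=\frac{8L(1+\alpha/\xi)}{(1-\epsilon)^2}\le\frac{8L\cdot1.5}{0.81\,\epsilon}\le\frac{15L}\epsilon\le\epsilon pRB,$$
so (2) holds. Let $u=\phi\rho/(1-\epsilon)$. Let $\mathtt{Good}$ be the event $u\le1$, and let $\mathtt{Bad}$ be its complement. Both events are determined by $\mathcal H$.

**The value on $\mathtt{Bad}$.** Fix a history with $u>1$. Keeping each tentative decision with probability $1/u$ gives a fluid solution, so $W\le u\,\mathsf{Opt}$. Moreover, $Y=(\alpha+\xi)u-\alpha\ge\xi u$, and therefore
$$e^{KY/2}\ge e^{4Lu}\ge ue^{4L}.$$
Since $\sigma\le1/\epsilon\le e^L$ and $L>2$,
$$\frac1{2\phi}\le\frac{1.5+8Le^L}{1.62}\le e^{3L}.$$
Finally, $\kappa\ge\phi e^{-L}\mathsf{Opt}$. Together, these inequalities show that on $\mathtt{Bad}$,
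$$W\le u\,\mathsf{Opt}\le2\phi e^{3L}u\,\mathsf{Opt}\le2\kappa e^{KY/2}.$$
Lemma 3.2 now yields
$$\mathbb E\big[W\,\mathbf 1[\mathtt{Good}]\big]\ \ge\ \phi\,\mathsf{Opt}-3m\kappa\ \ge\ (1-3\epsilon)\phi\,\mathsf{Opt}.\tag{6}$$

**Running out of budget on $\mathtt{Good}$.** Fix a history in $\mathtt{Good}$. Let $C_t$ be the event that the tentative decisions before buyer $t$ consume at most $B_j-1$ of every resource $j$. On $C_t$, buyer $t$'s tentative decision is carried out. Given the history, $C_t$ is independent of that decision.

The expected tentative consumption of resource $j$ is at most $(1-\epsilon)B_j$. Since $\epsilon B_j\ge2$, we have $(1+\epsilon/2)(1-\epsilon)B_j\le B_j-1$. Chernoff's bound gives
$$\Pr[C_t\text{ fails}\mid\mathcal H]\le m\exp\big(-\epsilon^2(1-\epsilon)B/12\big)\le me^{-L}\le\epsilon.$$

**Combining the bounds.** It follows that $\mathbb E[\mathsf{Alg}\mid\mathcal H]\ge(1-\epsilon)W$ on $\mathtt{Good}$. By (6),
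$$\mathbb E[\mathsf{Alg}]\ge\frac{(1-\epsilon)^3(1-3\epsilon)}{\alpha+\xi}\,\mathsf{Opt}\ge\frac{1-6\epsilon}{1+5\epsilon+8\sigma L/R}\,\mathsf{Opt}.\qquad∎$$

## 5 Applications to Load Balancing

In generalized load balancing, all values are zero and there need not be a null decision. Each job responds to prices with a cheapest decision. The *makespan* is the largest total consumption of a resource. We assume the seller is given a target $B\le n$ such that a fluid solution exists with all budgets equal to $B$. This holds whenever $B$ is at least the expected hindsight makespan.

**Theorem 5.1.** Let $\delta\in(0,1)$ and $L=\log(3m/\delta)$, and suppose $\min\{1,pR\}\cdot B\ge15L/\epsilon^2$. With suitable parameters and without its stopping rule, Algorithm 1 has makespan at most
$$\frac{1+\epsilon}{1-\epsilon}\Big(1+5\epsilon+\frac{8\sigma L}R\Big)B$$
with probability at least $1-\delta$.

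*Proof.* Take $\phi=\kappa=1$, $\xi=\epsilon+8\sigma L/R$, and $K=8L/\xi$. These parameters satisfy (2). All values are zero, so the proof of Lemma 3.2 gives $\mathbb E[e^{KY/2}]\le3m/2$. By Markov's inequality,
$$\Pr[Y>\xi]\le\tfrac32me^{-4L}\le\delta/2.$$
When $Y\le\xi$, each resource has conditional expected load at most $\mu=(\alpha+\xi)B/(1-\epsilon)$. By Chernoff's bound, some load then exceeds $(1+\epsilon)\mu$ with conditional probability at most $me^{-\epsilon^2B/3}\le\delta/2$. ∎

## 6 Lower Bounds

In this section $p=1$, the buyers are deterministic, and all budgets equal an integer $B\ge1$. We strengthen the seller in two ways. She knows $\mathsf{Opt}$ exactly, or the target $B$ in load balancing. On the online day, she sees the full menu of each arriving buyer and chooses the decision herself.

**Theorem 6.1.** There is a constant $c>0$ such that the following holds for all sufficiently large $m$, all $B\le\exp(m^{1/10})$, all $n\ge2B$, and every randomized algorithm with $R\ge0$ preview days.

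(a) Suppose $m^{-1/20}\le\epsilon\le c$ and
$$R+1\le c\cdot\frac{\log m}\epsilon\cdot\min\Big\{\frac1\epsilon,\ \sqrt{\log\min\{n/B,\,m\}}\Big\}.$$
Then on some instance, $\mathbb E[\mathsf{Alg}]\le(1-\epsilon)\mathsf{Opt}$.

(b) Suppose $n\ge B\log m$ and $R\le\log m$. Then on some instance, $\mathbb E[\mathsf{Alg}]\le\frac{R+1}{c\log m}\mathsf{Opt}$.

For load balancing, in each case there is an instance that admits makespan $B$ on which, with probability at least $1-1/m$, the algorithm's makespan is at least $(1+\epsilon)B$ in case (a), and at least $\frac{c\log m}{R+1}B$ in case (b).

The instances consist of $T\ge2$ consecutive blocks of $B$ identical buyers. These are followed by $n-TB$ buyers who have only the null decision. A *step* is a visit to a whole block. Counting the online day, there are $S=(R+1)T$ steps. We identify $[T]$ with the integers modulo $T$, so step $s$ visits block $s\bmod T$.

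**Definition 6.2 (Misleading label).** Let $\gamma>0$. A *$\gamma$-misleading label* consists of a finite probability space, a filtration $\mathcal F_1\subseteq\dots\subseteq\mathcal F_S$, a random label $\tau\in[T]$, and an event $E$ with $\Pr[E]\ge m^{-1/2}$. The posteriors $\pi_s=\Pr[\tau\equiv s\mid\mathcal F_s]$ must satisfy
$$\mathbb E[\pi_s\mid E]\ge\frac{1+\gamma}T\qquad\text{for every }s\in[S].$$

**Lemma 6.3.** Suppose a $\gamma$-misleading label exists and $n\ge TB$. Put $N=SBm$ and $g=\min\{\gamma,1\}$, and suppose
$$g^2\sqrt m>768\,TS\log N.\tag{7}$$
Then every algorithm has an instance with
$$\mathbb E[\mathsf{Alg}]\le\Big(\frac1{1+\gamma/2}+\frac1m\Big)\mathsf{Opt}.$$
For load balancing, every algorithm has an instance that admits makespan $B$ on which its makespan is at least $(1+\gamma/2)B$ with probability at least $1-1/m$.

We first prove this lemma and then construct the labels.

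### 6.1 From Labels to Hard Instances: Proof of Lemma 6.3

**A tree of partitions.** Consider the complete $N$-ary tree of depth $S+1$. For leaves $y,z\in[N]^{S+1}$, let $d(y,z)$ be the length of their longest common prefix. Let $\mathcal F_{S+1}$ be the full $\sigma$-algebra.

Independently for each resource $j$, decorate the tree as follows. The root receives the whole probability space. Each node at depth $s\ge1$ receives an atom of $\mathcal F_s$, drawn independently from the conditional law given its parent's atom. Each leaf thus receives an outcome. Define
$$O_t(y)=\{j:\ \tau=t\text{ in the outcome of }j\text{ at }y\},\qquad M(z)=\{j:\ \text{the outcome of }j\text{ at }z\text{ lies in }E\}.$$
For each leaf $y$, the sets $O_1(y),\dots,O_T(y)$ partition the resources.

**Claim 6.4.** There is a decoration in which every $M(z)$ is nonempty and
$$|O_t(y)\cap M(z)|\ge\frac{1+\gamma/2}T\,|M(z)|\qquad\text{whenever }d(y,z)\in[S]\text{ and }d(y,z)\equiv t.\tag{8}$$

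*Proof.* Let $\mu=\Pr[E]$ and $s=d(y,z)$. The outcomes at $y$ and $z$ are conditionally independent given the atom at their last common ancestor. Thus each resource independently belongs to $O_t(y)\cap M(z)$ with probability
$$\mathbb E\big[\pi_s\Pr[E\mid\mathcal F_s]\big]=\mathbb E[\pi_s\mathbf 1_E]\ge(1+\gamma)\mu/T.$$
Consider the requirements
$$|M(z)|\le(1+g/8)\mu m,\qquad |O_t(y)\cap M(z)|\ge(1-g/8)(1+\gamma)\mu m/T.$$
By Chernoff's bound and (7), each fails with probability at most $\exp(-g^2\sqrt m/(192T))<N^{-4S}$. There are at most $2N^{2S+2}\le N^{4S}$ requirements, so some decoration meets them all. The second requirement makes every $M(z)$ nonempty. Inequality (8) follows from
$$\frac{(1-g/8)(1+\gamma)}{1+g/8}\ge(1-g/4)(1+\gamma)\ge1+\gamma/2.\qquad∎$$

Fix this decoration. The algorithm may know it.

**The instance.** The only secret is a uniformly random leaf $z$. For $s\in[S]$, define
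$$\mathcal Y_s=\{y:\ d(y,z)\ge s\}\ \cup\ \{y:\ 1\le d(y,z)<s,\ \ d(y,z)\equiv s\}.$$
This set depends only on the first $s$ coordinates of $z$.

The menu of a buyer in block $t$ has one decision for each $y\in\mathcal Y_{RT+t}$, together with the null decision. Decision $y$ has value $1$ and consumes one unit of each resource in $O_t(y)$. Ties are broken by a fixed order on decisions that does not depend on $z$. The leaf $z$ is in every block's menu, and choosing it for all $TB$ buyers uses each resource exactly $B$ times. Hence $\mathsf{Opt}=TB$.

For every step $s$ that visits block $t$, the definition gives
$$\{y\in\mathcal Y_s:\ d(y,z)\le s\}\ \subseteq\ \mathcal Y_{RT+t}\ \subseteq\ \mathcal Y_s.\tag{9}$$

**What the seller can find.** Fix the algorithm's coins. Consider a simulated run in which the buyers at step $s$ have menu $\mathcal Y_s$, plus the null decision. Extend the algorithm arbitrarily to any history on which it is undefined.

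The simulated run through step $s$ depends only on $z_1,\dots,z_s$. At most $B$ leaves are chosen during this step. Each satisfies $d(y,z)>s$ with probability at most $1/N$, because $z_{s+1}$ is still uniform. Therefore, with probability at least $1-SB/N=1-1/m$, every leaf chosen at every step $s$ satisfies $d(y,z)\le s$. Call this event $\mathtt{Hidden}$.

On $\mathtt{Hidden}$, the real and simulated runs agree, by induction over the buyers. During the preview, (9) shows that the simulated choice is the best decision in a superset of the real menu and also lies in the real menu. It is therefore the real choice. On the online day, the two menus are equal.

**The loss.** On $\mathtt{Hidden}$, every leaf chosen online in block $t$ has $d(y,z)\in[S]$ and $d(y,z)\equiv t$. By (8), each served buyer consumes at least $(1+\gamma/2)|M(z)|/T$ units from $M(z)$. The total budget of this set is $B|M(z)|$. So at most $TB/(1+\gamma/2)$ buyers are served.

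By averaging, there is a fixed $z$ for which $\mathtt{Hidden}$ has probability at least $1-1/m$ over the algorithm's coins. This proves the welfare bound.

For load balancing, remove the null decision from the $T$ blocks and set all values to zero. The same simulation applies, and now all $TB$ jobs must be served. On $\mathtt{Hidden}$, the average load on $M(z)$ is at least $(1+\gamma/2)B$. ∎

### 6.2 Constructing Misleading Labels

It is easier to create an excess in total than at every step. A random starting time converts the first into the second.

An *episode of $\Delta$ days* is a finite probability space with a filtration $\mathcal G_1\subseteq\dots\subseteq\mathcal G_{\Delta T+1}$, a uniformly distributed label $\tau\in[T]$, and an event $E\in\mathcal G_{\Delta T+1}$ with $\Pr[E]\ge m^{-1/2}$. We require that, on $E$, the label is still uniform given $\mathcal G_{\Delta T+1}$. The *gain* of the episode is
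$$D=\sum_{i=1}^{\Delta T}\mathbb E\big[\Pr[\tau\equiv i\mid\mathcal G_i]\ \big|\ E\big]-\Delta.$$

**Lemma 6.5.** An episode of $\Delta$ days with gain $D>0$ gives a $\gamma$-misleading label with $\gamma=D/(R+1+\Delta)$.

*Proof.* Let $\mathcal G_i$ be trivial for $i\le0$, and let it equal $\mathcal G_{\Delta T+1}$ for $i>\Delta T$. Draw an independent uniform $u\in\{1-\Delta T,\dots,S\}$. Use the label $\tau+u$ and the same event $E$, and let $\mathcal F_s$ reveal $u$ and $\mathcal G_{s-u}$.

Fix $s\in[S]$. As $u$ ranges over its $S+\Delta T$ values, $s-u$ takes each value in $[\Delta T]$ once. For all other values of $s-u$, the posterior is uniform on $E$. Hence
$$\mathbb E[\pi_s\mid E]=\frac1T+\frac D{S+\Delta T}=\frac{1+\gamma}T.\qquad∎$$

Let $\ell=\lfloor\frac14\log_2m\rfloor$, so that $4^{-\ell}\ge m^{-1/2}$.

**Lemma 6.6 (Repeated binary search).** If $T=2^k$ with $k\ge1$, there is an episode of $\ell k$ days with gain at least $\ell\sqrt k/14$.

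*Proof.* Draw independent uniform labels $\tau_1,\dots,\tau_{\ell+1}$, and $\ell$ independent fair coins with outcomes "stop" and "continue". Let $\tau=\tau_e$, where $e$ is the index of the first coin that says stop. If there is none, let $\tau=\tau_{\ell+1}$.

The episode has $\ell$ epochs of $k$ days each. Epoch $e$ reveals $\tau_e$ by binary search. At the start of a day, $\tau_e$ is uniform on a known dyadic interval $I\subseteq[T]$, initially $[T]$. The half of $I$ that contains $\tau_e$ is revealed just before the first step in the right half of $I$. Coin $e$ is revealed just after the last step of the epoch. Let $\mathcal G_i$ contain everything revealed before step $i$.

Let $E$ be the event that all coins say continue and that, in each epoch, at least half of the $k$ answers are "right". Then $\Pr[E]\ge4^{-\ell}$. On $E$, the label is the unrevealed $\tau_{\ell+1}$, so it is still uniform at the end.

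During epoch $e$, on $E$, the earlier coins are known to say continue. Therefore
$$\Pr[\tau\equiv i\mid\mathcal G_i]=\tfrac12\Pr[\tau_e\equiv i\mid\mathcal G_i]+\tfrac1{2T}.$$
Sum $\Pr[\tau_e\equiv i\mid\mathcal G_i]$ over one day. The left half of $I$ contributes $1/2$. The right half contributes $1$ if the answer is right, and $0$ otherwise. So the day's sum of $\Pr[\tau\equiv i\mid\mathcal G_i]$ is $5/4$ or $3/4$, respectively.

If $X$ is a sum of $k$ independent uniform signs, it follows that
$$D=\frac\ell4\,\mathbb E[X\mid X\ge0]\ge\frac\ell8\,\mathbb E|X|.$$
By Hölder's inequality, $\mathbb E|X|\ge(\mathbb EX^2)^{3/2}/(\mathbb EX^4)^{1/2}\ge\sqrt{k/3}$. Since $8\sqrt3<14$, the lemma follows. ∎

The second episode is a version of the halving construction of [ANR95].

**Lemma 6.7 (Halving).** If $T=\ell$, there is an episode of one day with gain at least $\ell/2-1$.

*Proof.* Draw a uniform $w\in[T]$ and $T$ independent fair coins. Let $\tau\equiv w+i$ if coin $i$ is the first to say stop. If no coin does, let $\tau$ be an independent uniform label. Let $\mathcal G_i$ reveal $w$ and the first $i-1$ coins.

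Let $E$ be the event that $w\equiv0$ and no coin says stop. Then $\Pr[E]=2^{-T}/T\ge4^{-\ell}$, and both uniformity requirements hold. On $E$, we have $\Pr[\tau\equiv i\mid\mathcal G_i]\ge1/2$ for every $i\in[T]$. ∎

### 6.3 Proof of Theorem 6.1

**Part (a).** Take $T=2^k$, where
$$k=\min\Big\{\big\lfloor\log_2(n/B)\big\rfloor,\ \big\lfloor\tfrac1{20}\log_2m\big\rfloor,\ \big\lfloor(112\epsilon)^{-2}\big\rfloor\Big\}.$$
For small $c$ and large $m$, we have $k\ge1$, and the hypothesis on $R$ gives $R+1\le\ell\sqrt k/(112\epsilon)$. The choice of $k$ also gives $\ell k\le\ell\sqrt k/(112\epsilon)$. Hence
$$\frac{\ell\sqrt k/14}{R+1+\ell k}\ge4\epsilon,$$
and Lemmas 6.5 and 6.6 provide a $4\epsilon$-misleading label.

We now check (7). We have $T\le m^{1/20}$, $R+1\le m^{1/10}\log m$, and $\log N=O(m^{1/10})$. So the right side of (7) is $O(m^{3/10}\log m)$, while its left side is at least $m^{2/5}$. Lemma 6.3 applies. It bounds the welfare ratio by
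$$\frac1{1+2\epsilon}+\frac1m\le1-\epsilon,$$
and it gives makespan at least $(1+2\epsilon)B$ in load balancing.

**Part (b).** Take $T=\ell\le\log m$. Lemmas 6.5 and 6.7 provide a $\gamma$-misleading label with
$$\gamma=\frac{\ell/2-1}{R+2}=\Omega\Big(\frac{\log m}{R+1}\Big)=\Omega(1).$$
The left side of (7) is $\Omega(\sqrt m)$, and its right side is $O(m^{1/10}\log^3m)$. Lemma 6.3 bounds the welfare ratio by $2/\gamma+1/m$ and gives makespan at least $\gamma B/2$. Both claims follow for sufficiently small $c$. ∎
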